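\documentclass[pre,a4paper,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The typical number of metastable states of Ising spin glasses\\
on regular graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the quenched growth rate of the number $N_s$ of 1-spin-stable states of the Ising spin glass with Gaussian couplings on a $K$-regular graph with $N$ nodes, in the limit $K\to\infty$. We prove that $N^{-1}\ln N_s$ converges in mean to the Sherrington-Kirkpatrick value $0.1992\ldots$ on all such graphs with $K\ge\exp(20\sqrt{\ln N})$, whatever their geometry. With no relation between $K$ and $N$, the same is true if the second adjacency eigenvalue is $o(K)$, as for random regular graphs. It is true for all regular graphs, including high-dimensional lattices, if a fraction $K^{-1/3}$ of the spins is allowed to be unstable. The main tool is a new Gaussian transport inequality which controls the displacement on many overlapping sets of coordinates at once.
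\end{abstract}

\maketitle

\section{Introduction}

The ruggedness of a spin-glass landscape is measured by the number $N_s$ of its local minima. Most of what is known about this number concerns its mean. On the complete graph (the SK model) one has $N^{-1}\ln\langle N_s\rangle\to f_*\approx0.199228$ \cite{tanaka,bray}; for proofs and extensions see Refs.~\cite{abdlo,mw}. The chain \cite{derrida} and random regular graphs with binary couplings \cite{dean} have also been treated. Waclaw and Burda \cite{wb} computed $\ln\langle N_s\rangle$ for many $K$-regular graphs by a diagrammatic expansion. They found that it is governed by the degree and hardly feels the global topology, and they left the higher moments and $\langle\ln N_s\rangle$ as an open problem. The last quantity is the one which describes a typical sample.

The closest rigorous results on typical samples are for models invariant under all permutations of the nodes. Building on Ref.~\cite{gl}, Dandi, Gamarnik and Zdeborov\'a \cite{dgz} obtained states in which almost all spins are stable by a margin, for the SK model and for Erd\H{o}s-R\'enyi graphs. Minzer, Sah and Sawhney \cite{mss} obtained states with no exceptional spins on the complete graph with binary couplings. They matched the first two moments up to a constant factor and used an isoperimetric inequality for permutation-invariant families of graphs. Both works rely on a numerical analysis of the second moment.

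In this paper we show that the typical growth rate tends to $f_*$ on \emph{every} regular graph whose degree is not too small. Degree $N^{c}$ with any fixed $c>0$ is more than enough. No symmetry, randomness or expansion of the graph is assumed.

The difficulty is that on a general graph the first two moments can be matched only up to a factor of roughly $e^{N/K}$. Concentration of measure then gives states with a small fraction of unstable spins. These spins may fill a densely connected region of the graph, and nothing obvious stops the avalanche which starts when they are flipped.

We proceed in three steps. First we bound the second moment uniformly over all $K$-regular graphs. Next we use this uniformity to localize the bound: applied to an auxiliary graph glued from many copies of a subgraph, it shows that couplings with a planted minimum look almost Gaussian on every set of edges. Finally we prove a transport inequality which turns such local information into a joint realization of the planted and the true couplings that are close in all neighborhoods simultaneously. The unstable spins are then too scattered to start an avalanche.

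\section{The model and the results}

Let $G$ be a simple $K$-regular graph, not necessarily connected, with $N$ nodes, edge set $\cE$ and adjacency matrix $A$, and put $M=A/K$. The couplings $J\in\RR^{\cE}$ are independent standard Gaussian variables, and $\langle\cdot\rangle$ is the average over them. The energy of $\sigma\in\{\pm1\}^N$ is
\begin{equation}
E(\sigma)=-\sum_{ij\in\cE}J_{ij}\sigma_i\sigma_j .
\end{equation}
Write $J^\sigma_{ij}=\sigma_i\sigma_jJ_{ij}$ for the gauge transform of $J$. Let $b_i\in\RR^\cE$ equal $K^{-1/2}$ on the edges at node $i$ and zero elsewhere, and put $h_i(J)=b_i\cdot J$. Then
\begin{equation}
b_i\cdot b_j=\delta_{ij}+M_{ij},\qquad -1\le M\le1,\qquad (M^2)_{ii}=1/K .
\end{equation}
Flipping spin $i$ changes the energy by $2\sqrt K\,h_i(J^\sigma)$, which is almost surely nonzero. The spin is stable if this change is positive. Let $N_s$ be the number of configurations in which all spins are stable, and $\tilde N_s$ the number of those with at most $NK^{-1/3}$ unstable spins. With $\phi$ and $\Phi$ the standard Gaussian density and distribution function, put
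\begin{equation}
f_*=\max_{x}\left[\ln\bigl(2\Phi(x)\bigr)-x^2/2\right]=0.1992\ldots
\end{equation}

\begin{theorem}\label{main}
For every sequence of $K$-regular graphs with $K\to\infty$ and $K\ge\exp(20\sqrt{\ln N})$,
\begin{equation}
\left\langle\left|N^{-1}\ln N_s-f_*\right|\right\rangle\to0. \label{conv}
\end{equation}
\end{theorem}

For example, Theorem~\ref{main} covers a periodic lattice of fixed dimension and side $L$ in which all spins within a distance $R<L/2$ interact, provided that $R\to\infty$ and $\ln L=o(\ln^2R)$. The next result allows one to take $N\to\infty$ first.

\begin{theorem}\label{second}
Consider any sequence of $K$-regular graphs with $K\to\infty$.

(a) Equation (\ref{conv}) holds with $\tilde N_s$ in place of $N_s$. Moreover $N^{-1}\ln\langle N_s^k\rangle\to kf_*$ for $k=1,2$.

(b) If the second largest eigenvalue $\lambda_2$ of $M$, counted with multiplicity, tends to zero, then Eq.~(\ref{conv}) holds for $N_s$ itself.
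\end{theorem}

We denote by $\gamma$ the standard Gaussian law in any dimension, by $W_2$ the quadratic Wasserstein distance, and by $D(\cdot\|\cdot)$, $H$ and $\MI$ the relative entropy, Shannon entropy and mutual information. For a law $\mu$ we put $D(\mu)=D(\mu\|\gamma)$. For a random vector $U$, $D(U)$ refers to its law, and $D(U|V)$ is the average of $D$ over the conditional laws of $U$ given $V$. The set of coordinates of $U$ may depend on $V$. We freely use the chain rule, data processing and the identity
\begin{equation}
D(U|V,V')=D(U|V)+\MI(U;V'|V), \label{cond}
\end{equation}
whose last term is at most $H(V')$ for discrete $V'$. A subscript $F\subset\cE$ denotes the restriction of a vector or the marginal of a law. The gauge average $\bar\mu$ is the law of $J^\sigma$, where $J\sim\mu$ and $\sigma$ is uniform and independent. Finally, $P_s\mu$ is the law of $e^{-s/2}U+\sqrt{1-e^{-s}}\,g$ for independent $U\sim\mu$ and $g\sim\gamma$.

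We need the following standard facts \cite{talagrand,bgl}. If $d\pi/d\gamma$ is log-concave, then
\begin{equation}
W_2^2(\mu,\pi)\le2D(\mu\|\pi)\le\int\Bigl|\nabla\ln\frac{d\mu}{d\pi}\Bigr|^2d\mu , \label{T2}
\end{equation}
and 1-Lipschitz functions have variance at most one under $\pi$. The first inequality also holds if $\pi$ is the image of $\gamma$ under a 1-Lipschitz map. Furthermore,
\begin{equation}
D(P_s\mu)\le e^{-s}D(\mu). \label{OU}
\end{equation}

\section{The second moment}

We replace the step function by a smooth weight with a small threshold $\kappa$:
\begin{equation}
w(h)=\Phi\Bigl(\frac{h-\kappa}{\sqrt\eta}\Bigr),\qquad
Z=\sum_\sigma\prod_iw\bigl(h_i(J^\sigma)\bigr),\qquad
\eta=(\ln K)^{-5},\qquad \frac1{\ln K}\le|\kappa|\to0 .
\end{equation}
From now on $K$ is large and $|\kappa|$ is small. The constants $c,C$ are absolute, and $x\lesssim y$ means $x\le C(\ln K)^Cy$. In particular, such estimates are uniform in $N$ and in the graph.

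Let $\varphi(x)=\ln\Phi\bigl((x-\kappa)/\sqrt{1+\eta}\bigr)$, which is the logarithm of the Gaussian average of $w(x+\cdot)$. Let $t$ be the unique solution of $\varphi'(t)=t$, and put $f=\ln2+\varphi(t)-t^2/2$. Then $f\to f_*$. For standard Gaussian variables $z,z'$ with correlation $q\in[-1,1]$ define
\begin{equation}
\varphi_q(v)=\ln\EE\,w(v+z)w(v+z'),\qquad
\Gamma(q)=\varphi_q(t)-t\varphi_q'(t)+\frac{1+q}{4}\varphi_q'(t)^2 . \label{Gamma}
\end{equation}
Note that $\Gamma(0)=2(f-\ln2)$. The next two lemmas are proved in Appendices A and B. The first expresses the weight of a pair of states through their local overlaps.

\begin{lemma}\label{pair}
For $\tau\in\{\pm1\}^N$ put $q_i=\tau_i(M\tau)_i$. Then
\[
\ln\Bigl\langle\prod_iw(h_i(J))\,w(h_i(J^\tau))\Bigr\rangle-\sum_i\Gamma(q_i)\lesssim N/K .
\]
\end{lemma}

\begin{lemma}\label{scalar}
The number $a=\Gamma'(0)$ lies in $[0.51,0.5125]$, and $\Gamma(q)\le\Gamma(0)+aq-0.013\,q^2$ on $[-1,1]$.
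\end{lemma}

We deduce that on every $K$-regular graph
\begin{equation}
\ln\langle Z^2\rangle-2Nf\lesssim N/K. \label{Z2}
\end{equation}
By gauge invariance, $\langle Z^2\rangle$ is $4^N$ times the average over uniform $\tau$ of the bracket in Lemma~\ref{pair}. Since $\sum q_i=\tau\cdot M\tau$ and $\sum q_i^2=\tau\cdot M^2\tau$, it suffices to show that $\EE e^{\tau\cdot B\tau}\le e^{CN/K}$ for $B=aM-0.013M^2$. This matrix satisfies $B\le0.4995$, $\tr B\le0$ and $\tr B^2\le N/K$.

For a symmetric matrix $B'$ one has
\[
\EE e^{\tau\cdot B'\tau}\le\det(1-2B')^{-1/2}\quad\text{if }0\le B'<\tfrac12,\qquad
\EE e^{\tau\cdot B'\tau}\le e^{\tr B'+C\tr B'^2}\quad\text{if }-c_0\le B'\le c_0 .
\]
The first bound follows by Gaussian linearization and $\cosh x\le e^{x^2/2}$. The second, in which $c_0>0$ is absolute, is the Hanson-Wright bound \cite{rv}. Put $c=c_0/2001$ and split $B=B_1+B_2+B_3$ according to eigenvalues above $c$, in $[-c,c]$, and below $-c$. The rank of $B_1$, and $\tr B_2\le-\tr B_3$, are at most $CN/K$. We drop $B_3\le0$ and apply H\"older's inequality with exponents $1.0005$ for $B_1$ and $2001$ for $B_2$. This proves Eq.~(\ref{Z2}).

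The upper bounds in both theorems follow. For $\kappa=-1/\ln K$ we have $w(0)\to1$ and $N_s\le w(0)^{-N}Z$. Also, for fixed $\sigma$ the events $h_i(J^\sigma)>0$ are increasing in $J^\sigma$ and have probability $1/2$. By the Harris inequality, omitting $\ell$ of them raises the probability of their intersection by at most a factor $2^\ell$. Summing over the $e^{o(N)}$ possible sets of unstable spins gives the second of the bounds
\begin{equation}
\langle N_s^2\rangle\le e^{2N(f_*+o(1))},\qquad \langle\tilde N_s\rangle\le e^{o(N)}\langle N_s\rangle . \label{upper}
\end{equation}
By Markov's inequality, the positive parts of $N^{-1}\ln N_s-f_*$ and $N^{-1}\ln\tilde N_s-f_*$ tend to zero in mean. It remains to bound $\langle\ln N_s\rangle$ and $\langle\ln\tilde N_s\rangle$ from below by $N(f_*-o(1))$.

\section{Planted couplings}

From now on $\kappa>0$. As in the planting method for random constraint problems \cite{aco}, we construct couplings for which a given state is stable, and hide that state by a random gauge transformation.

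Define a random variable $\xi$ by letting $2t+\xi$ have the density $\phi(h-t)w(h)e^{-\varphi(t)}$. It is centered because $\varphi'(t)=t$. Write the increasing map which carries a standard Gaussian variable to $\xi$ as $x\mapsto x+u(x)$. The density of $\xi$ relative to $\gamma$ is log-concave, so this map is a contraction \cite{caffarelli}, that is, $-1\le u'\le0$. Thus $\xi$ and the values of $u$ at a standard Gaussian point are centered, with variance at most one.

Let $S=(1+M)^{1/2}$. By polar decomposition there are orthonormal vectors $e_1,\dots,e_N\in\RR^\cE$ with $b_i=\sum_jS_{ij}e_j$. Since $|\sqrt{1+x}-1|\le|x|$ on $[-1,1]$,
\begin{equation}
|b_i-e_i|^2=\bigl((S-1)^2\bigr)_{ii}\le1/K . \label{be}
\end{equation}
For $g\sim\gamma$ define
\begin{equation}
J_1=g+t\sum_ib_i+\sum_iu(b_i\cdot g)\,b_i,\qquad
J_0=g+t\sum_ib_i+\sum_iu(e_i\cdot g)\,e_i , \label{plant}
\end{equation}
and call their laws $Q$ and $Q_0$. The first is given by a local rule, while the entropy of the second is easy to compute. As $\sum_ib_ib_i^T\le2$, the map $g\mapsto J_1$ is 1-Lipschitz.

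The difference $J_1-J_0$ is the sum of $\sum_i[u(b_i\cdot g)-u(e_i\cdot g)]b_i$ and $\sum_iu(e_i\cdot g)(b_i-e_i)$. Their mean squares are at most $2N/K$ and, by independence, $N/K$. The coordinates $\xi_i$ of $J_0-t\sum_jb_j$ along the $e_i$ are independent copies of $\xi$, and $|\sum_jb_j|^2=2N$. Writing $\psi=\ln w\le0$, we find
\begin{equation}
\EE|J_1-J_0|^2\le6N/K,\qquad
D(Q_0)=Nt^2+ND(\xi)=N\bigl[\ln2-f+\EE\psi(2t+\xi)\bigr]. \label{Q0}
\end{equation}

\begin{lemma}\label{global}
On every $K$-regular graph, $W_2^2(\bar Q,\gamma)\lesssim N/K$.
\end{lemma}

\pf We have $h_i(J_0)=2t+\sum_jS_{ij}\xi_j$ and $-1/\eta\le\psi''\le0$. Taylor's formula and Eq.~(\ref{be}) give
\[
\EE\psi(h_i(J_0))\ge\EE\psi(2t+\xi)+(S_{ii}-1)\,\EE[\xi\psi'(2t+\xi)]-\frac1{2\eta K}.
\]
The middle term is a product of two nonpositive numbers. Let $\pi$ be the law with $d\pi/d\gamma$ proportional to $\prod_iw(h_i)$. Then
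\[
\ln\langle Z\rangle=N\ln2+\sum_i\EE\psi(h_i(J_0))-D(Q_0)+D(Q_0\|\pi)\ge Nf-\frac N{2\eta K}+D(Q_0\|\pi).
\]
Comparison with Eq.~(\ref{Z2}) yields $D(Q_0\|\pi)\lesssim N/K$. Since $d\bar\pi/d\gamma=Z/\langle Z\rangle$, it also yields $D(\bar\pi)\le\ln(\langle Z^2\rangle/\langle Z\rangle^2)\lesssim N/K$. Gauge averaging does not increase $W_2$, so
\[
W_2(\bar Q,\gamma)\le W_2(Q,Q_0)+W_2(Q_0,\pi)+W_2(\bar\pi,\gamma).
\]
Now use Eqs.~(\ref{Q0}) and (\ref{T2}). \epf

Lemma~\ref{global} seems to say nothing about a small part of a large graph. But it holds for all graphs, and this makes it local.

\begin{lemma}\label{local}
On every $K$-regular graph and for every $F\subset\cE$, $W_2^2(\bar Q_F,\gamma)\lesssim|F|/K^2$.
\end{lemma}

\pf We first show that $Q_F$ hardly depends on the graph outside $F$. Let $\alpha_iK$ and $k_i$ be the degrees of $i$ in $F$ and in $\cE\setminus F$, so that $\sum\alpha_i=2|F|/K$. The restriction of $J_1$ to $F$ is a function of $g_F$ and of the vector $\zeta_i=(b_i)_{\cE\setminus F}\cdot g_{\cE\setminus F}$, which is independent of $g_F$. Put $M'_{ij}=(k_ik_j)^{-1/2}$ for $ij\in\cE\setminus F$ and $M'_{ij}=0$ otherwise. Then $-1\le M'\le1$, and we may represent
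\[
\zeta_i=\sqrt{k_i/K}\,\bigl((1+M')^{1/2}z\bigr)_i,\qquad z\sim\gamma .
\]
Replace $\zeta_i$ by $\zeta_i^0=\sqrt{k_i/K}\,z_i$. The resulting law on $\RR^F$ depends only on the graph $F$ and on $K,\kappa$. Since $|\sum_ic_i(b_i)_F|^2\le2\sum_i\alpha_ic_i^2$, the mean square displacement is at most
\[
2\sum_i\alpha_i\EE(\zeta_i-\zeta_i^0)^2\le2\sum_i\alpha_i\frac{k_i}K(M'^2)_{ii}
=\frac2K\sum_{j:\,k_j>0}\frac1{k_j}\sum_{i:\,ij\in\cE\setminus F}\alpha_i\le\frac{16|F|}{K^2}.
\]
For the last step, the nodes with $k_j\ge K/2$ contribute at most $2\sum\alpha_i$ to the double sum, and each other node contributes at most $1\le2\alpha_j$. It therefore suffices to prove the lemma for one copy of $F$ in some $K$-regular graph $G'$.

We build $G'$ so that copies of $F$ fill at least half of it. For each node $i$ touched by $F$ put $n_i=\lfloor1/\alpha_i\rfloor$. Take one copy of $F$ for every $x\in\prod_i\{1,\dots,n_i\}$, and identify node $i$ in copies whose labels differ only in $x_i$. Two copies share at most one node, so the graph is simple and the copies are edge-disjoint. All degrees lie in $(K/2,K]$. Now duplicate the graph and join each node of degree less than $K$ to its twin, and repeat until the graph is $K$-regular.

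If $G'$ has $N'$ nodes, it contains at least $N'K/(4|F|)$ edge-disjoint copies of $F$. The sum of $W_2^2$ over the marginals on these copies is at most $W_2^2$ for the whole of $G'$, which is $\lesssim N'/K$ by Lemma~\ref{global}. Some copy thus satisfies the required bound. \epf

A little noise converts distances into entropies. For any jointly distributed $U,X,g$, with $g$ not necessarily Gaussian,
\begin{equation}
D\bigl(e^{-s/2}U+\sqrt{1-e^{-s}}\,g\bigr)\le D(X)+2D(g|U,X)+\EE|U-X|^2/s . \label{smooth}
\end{equation}
Indeed, the vector on the left equals $e^{-s/2}X+\sqrt{1-e^{-s}}(g+y)$ with $y=(U-X)/\sqrt{e^s-1}$. Its entropy is therefore at most $D(X)+D(g+y|U,X)$. Shifting a law $\mu$ with mean $m$ by $y$ adds $y\cdot m+|y|^2/2$ to $D(\mu)$, and $|m|^2\le2D(\mu)$.

\begin{lemma}\label{hyp}
Let $\nu=P_\eta\bar Q$. For every law $\nu'$ and every $F\subset\cE$,
\[
D(\nu'_F)\lesssim|F|/K^2+D(\nu'\|\nu).
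\]
\end{lemma}

\pf For any gauge-invariant law $\mu$ one has $D(\nu'\|\mu)=D(\nu'\|\bar\nu')+D(\bar\nu'\|\mu)$. Apply this with $\mu=\nu$, and on $F$ with $\mu=\gamma$. Since $D(\nu'_F\|\bar\nu'_F)\le D(\nu'\|\bar\nu')$, we may assume that $\nu'$ is gauge invariant. Let $\delta=D(\nu'\|\nu)<\infty$.

Realize $\nu$ as the law of $Y=(e^{-\eta/2}J+\sqrt{1-e^{-\eta}}\,g)^\sigma$, with independent $J\sim Q$, $g\sim\gamma$ and uniform $\sigma$. Tilt their joint law by $(d\nu'/d\nu)(Y)$. Then $Y\sim\nu'$, and $\sigma$ is still uniform and independent of $(J,g)$. By the chain rule, the entropy of $J$ relative to $Q$ and $D(g|J)$ add up to $\delta$.

The first inequality in (\ref{T2}) holds for $Q$. Together with Lemma~\ref{local} it gives a standard Gaussian vector $X\in\RR^F$ with $\EE|J^\sigma_F-X|^2\lesssim|F|/K^2+\delta$. We draw $X$ from its conditional law given $J^\sigma_F$, using fresh randomness. Then $D(g^\sigma_F|J^\sigma_F,X)\le\delta$, and Eq.~(\ref{smooth}) finishes the proof. \epf

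\section{A local transport inequality}

This section does not refer to spin glasses. Let the blocks $F_1,\dots,F_n$ cover a finite set $\cE$. They may overlap in any way. Put
\[
F_I=\bigcup_{o\in I}F_o,\qquad \|x\|=\max_o|x_{F_o}| .
\]
A vector defined on a subset of $\cE$ is extended by zero.

\begin{theorem}\label{transport}
Let $n$ exceed an absolute constant, $1\le\Lambda\le n$ and $1/n\le s\le1$. Suppose that a law $\nu$ on $\RR^\cE$ satisfies
\begin{equation}
D(\nu'_{F_I})\le\Lambda\bigl(|I|+D(\nu'\|\nu)\bigr)
\quad\text{for all laws $\nu'$ and all } I\subset\{1,\dots,n\}. \label{H}
\end{equation}
Then $Y\sim P_s\nu$ and $X\sim\gamma$ can be realized on one probability space so that, with probability at least $1-1/n$,
\[
\|X-Y\|^2\le\Lambda s^{-1}\exp\bigl(8\sqrt{\ln n}\bigr).
\]
\end{theorem}

Talagrand's inequality alone gives a total squared displacement of order $\Lambda n$, all of which might sit in one block. We shall reduce the entropy in rounds. Each round moves the vector towards a Gaussian one outside a few bad blocks, and resamples it inside them. The scheme is inspired by proofs of the spread lemma \cite{alwz,fknp}, in particular by the conditional resampling in Ref.~\cite{mnsz}.

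\medskip
\pf Property (\ref{H}) passes from $\nu$ to $P_{s'}\nu$ for every $s'>0$. To see this, realize a law $\nu'\ll P_{s'}\nu$ by tilting the independent pair $(Y,g)$ which defines $P_{s'}\nu$. Then $D(\nu'_{F_I})\le D(Y_{F_I})+D(g|Y)$, and we apply (\ref{H}) to the tilted law of $Y$ and use the chain rule.

Set
\[
\rho=e^{\sqrt{\ln n}},\quad T=\lceil4\sqrt{\ln n}\rceil,\quad \epsilon=1-e^{-s/T},\quad
k=\lceil4\rho/\epsilon\rceil,\quad\beta=7\ln n,\quad\theta=24\Lambda\beta k\rho .
\]
For large $n$ we have $\theta\le n^3$ and $4^T\theta\le\Lambda s^{-1}e^{8\sqrt{\ln n}}$, because $4\ln4+2<8$. One round is the following claim.

\emph{Suppose that the law of $Y$ satisfies (\ref{H}), $\|Y-U\|\le r$ almost surely, and $D(U)\le m$, where $m\ge n^{-2}$. Then there are $\hat Y$, whose law is $P_{s/T}$ applied to that of $Y$, and $U'$ such that}
\begin{equation}
\|\hat Y-U'\|\le2r+\sqrt\theta\quad\text{almost surely},\qquad D(U')\le m/\rho . \label{round}
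\end{equation}

Start from $U=Y\sim\nu$, $r=0$ and $m=n^2\ge\Lambda n$. After $T$ rounds the first vector has law $P_s\nu$, the distance is at most $2^T\sqrt\theta$, and the second vector has entropy at most $n^{-2}$. By Pinsker's inequality it can be made equal to a vector $X\sim\gamma$ with probability at least $1-1/n$. So it remains to prove the claim.

\emph{(A) Selection of bad blocks.} Let $g\sim\gamma$ be independent of $(Y,U)$, and put
\[
\hat Y=\sqrt{1-\epsilon}\,Y+\sqrt\epsilon\,g,\qquad \hat U=\sqrt{1-\epsilon}\,U+\sqrt\epsilon\,g .
\]
We construct random index sets $I_1,\dots,I_k$. Write
\[
L_j=(I_1,\dots,I_j),\qquad C_j=F_{I_1\cup\dots\cup I_j},\qquad R_j=C_j\setminus C_{j-1},\qquad V_j=(L_j,\hat U_{C_j}),
\]
with $C_0=\emptyset$, and let $m_j=D\bigl((\hat U_{C_j},U_{C_j^c})\,|\,L_j\bigr)$. Thus $m_0\le m$.

At step $j$, conditionally on $V_{j-1}$, pair $U_{C_{j-1}^c}$ optimally with a standard Gaussian vector $X^j$. We draw $X^j$ from its conditional law given $(V_{j-1},U_{C_{j-1}^c})$, using fresh randomness. By Eq.~(\ref{T2}) and the chain rule, $\EE|X^j-U_{C_{j-1}^c}|^2\le2m_{j-1}$. As long as this difference has squared length above $\theta$ on the still uncovered part of some block, add the first such block to $I_j$. At the end
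\begin{equation}
\|(X^j-U)_{C_j^c}\|^2\le\theta,\qquad \EE|I_j|\le2m_{j-1}/\theta . \label{greedy}
\end{equation}
So far $g$ has been inspected only on $C_{j-1}$. Outside this set it is still standard Gaussian, conditionally on $Y,U,V_{j-1}$ and $X^1,\dots,X^j$.

\emph{(B) A step at which the new blocks carry little information.} Put
\[
O_j=(L_j,\hat U_{C_{j-1}},U_{C_j^c}),\qquad \delta_j=D(U_{R_j}|O_j).
\]
Conditioning on $I_j$ raises the entropy by at most $H(I_j)$. By Eq.~(\ref{OU}), applied conditionally on $O_j$, replacing $U$ by $\hat U$ on $R_j$ then lowers it by at least $\epsilon\delta_j$. Hence
\begin{equation}
m_j\le m_{j-1}+H(I_j)-\epsilon\delta_j . \label{tele}
\end{equation}
Comparison with a set which contains each index independently with probability $n^{-6}$ gives $H(I_j)\le6\,\EE|I_j|\ln n+2n^{-5}$. Since $m/\theta\ge n^{-5}$, the bound $m_{j-1}\le2m$ implies
\begin{equation}
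\EE|I_j|\le4m/\theta,\qquad H(I_j)\le4\beta m/\theta\le m/k . \label{labels}
\end{equation}
By induction $m_j\le(1+j/k)m$, so Eq.~(\ref{labels}) holds for all $j\le k$. Summing Eq.~(\ref{tele}), we find a deterministic $j$ with
\[
\delta_j\le\frac{2m}{\epsilon k}\le\frac m{2\rho}.
\]
We fix this $j$ and discard the later steps.

\emph{(C) Outside the bad blocks.} Draw $X'$ from the conditional law of $X^j_{C_j^c}$ given $O_j$, using fresh randomness. By Eq.~(\ref{greedy}), $\|X'-U_{C_j^c}\|^2\le\theta$. Since $X^j$ is standard Gaussian given $V_{j-1}$, we have $D(X'|V_{j-1},I_j)\le H(I_j)$. By data processing and Eq.~(\ref{cond}),
\[
\MI(X';U_{R_j}|V_{j-1},I_j)\le\MI(U_{C_j^c};U_{R_j}|V_{j-1},I_j)\le\delta_j .
\]
Thus $D(X'|V_{j-1},I_j,U_{R_j})\le H(I_j)+\delta_j$. The noise outside $C_{j-1}$ is still conditionally standard Gaussian, so we may also condition on $g_{R_j}$ at no cost. Therefore $\hat X=\sqrt{1-\epsilon}\,X'+\sqrt\epsilon\,g_{C_j^c}$ satisfies
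\begin{equation}
D(\hat X|V_j)\le H(I_j)+\delta_j . \label{outside}
\end{equation}

\emph{(D) Inside the bad blocks.} Draw $\tilde Y$ from the conditional law of $\hat Y$ given $V_j$, again using fresh randomness. Let $U'$ equal $\tilde Y$ on $C_j$ and $\hat X$ elsewhere. Then
\[
U'-\hat Y=(\hat U-\hat Y)+(\tilde Y-\hat U)_{C_j}+\sqrt{1-\epsilon}\,(X'-U_{C_j^c}).
\]
The pair $(\tilde Y,V_j)$ has the same law as $(\hat Y,V_j)$, so the three terms have norms at most $r$, $r$ and $\sqrt\theta$.

Apply (\ref{H}) to the conditional laws of $\hat Y$ given $L_j$. Their mean entropy relative to the law of $\hat Y$ is $\MI(\hat Y;L_j)\le H(L_j)$, so
\[
D(\tilde Y_{C_j}|L_j)\le\Lambda\sum_{i\le j}\bigl(\EE|I_i|+H(I_i)\bigr).
\]
As $\tilde Y$ and $\hat X$ are independent given $V_j$, Eqs.~(\ref{labels}) and (\ref{outside}) give
\[
D(U')\le D(\tilde Y_{C_j}|L_j)+D(\hat X|V_j)\le\frac{12\Lambda\beta km}\theta+\frac m{2\rho}=\frac m\rho .
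\]
This proves Eq.~(\ref{round}) and the theorem. \epf

\section{Regular graphs with arbitrary geometry}

We return to the spin glass. Let $\hat J\sim P_{2\eta}Q$, let $\sigma$ be uniform and independent of $\hat J$, and put $Y=\hat J^\sigma$. Then $Y\sim P_\eta\nu$, with $\nu$ as in Lemma~\ref{hyp}. We first record two properties of the planted state $\sigma$ which hold for every $N$.

First, its spins are stable by a margin:
\begin{equation}
\PP\bigl(h_i(Y^\sigma)<\kappa/2\bigr)\le Ce^{-c\ln^3K}. \label{gap}
\end{equation}
Indeed, by Eq.~(\ref{plant}),
\[
h_i(Y^\sigma)=e^{-\eta}\Bigl[2t+\xi+\sum_jM_{ij}u(b_j\cdot g)\Bigr]+\sqrt{1-e^{-2\eta}}\,z,
\]
where $\xi=b_i\cdot g+u(b_i\cdot g)$ and $z$ is standard Gaussian. The probability that $2t+\xi<0.8\kappa$ is at most $2w(0.8\kappa)$. The sum over $j$ is a centered function of $g$ with Lipschitz constant at most $\sqrt{2/K}$, so it exceeds $0.1\kappa$ in modulus with probability at most $2e^{-cK\kappa^2}$. The last term does so with probability at most $2e^{-c\kappa^2/\eta}$. Since $\kappa^2/\eta\ge\ln^3K$, Eq.~(\ref{gap}) follows.

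Second, $\sigma$ is hard to identify from $Y$. Equations (\ref{smooth}) and (\ref{Q0}) give
\[
\MI(\sigma;Y)\le D(\hat J)\le D(Q_0)+\frac{3N}{\eta K}\le N\bigl(\ln2-f_*+o(1)\bigr).
\]
Below, $X\sim\gamma$ represents the true couplings. It is realized jointly with $Y$, and is independent of $\sigma$ given $Y$. Then $H(\sigma|X)\ge H(\sigma|Y)\ge N(f_*-o(1))$. A Hamming ball of radius $o(N)$ has $e^{o(N)}$ points, so Fano's inequality yields the following.

\begin{lemma}\label{fano}
Let $\mathcal S(X)$ be a nonempty set of configurations. If, with probability tending to one, $\sigma$ lies within Hamming distance $o(N)$ of $\mathcal S(X)$, then $\EE\ln|\mathcal S(X)|\ge N(f_*-o(1))$.
\end{lemma}

To compare the fields in $X$ and in $Y$, put $\Delta_i^2=\sum_{j:\,ij\in\cE}(X_{ij}-Y_{ij})^2$. By the Cauchy-Schwarz inequality,
\begin{equation}
|h_i(X^\sigma)-h_i(Y^\sigma)|\le\Delta_i . \label{CS}
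\end{equation}

\noindent\emph{Proof of Theorem~\ref{main}.} Take $\kappa=1/\ln K$. For each node $o$ let the block $F_o$ consist of all edges which touch a neighbor of $o$. Then $|F_I|\le K^2|I|$, and Lemma~\ref{hyp} gives (\ref{H}) with $n=N$ and $\Lambda\lesssim1$. We take $X$ from Theorem~\ref{transport} with $s=\eta$.

The hypothesis reads $\ln N\le(\ln K)^2/400$. By Theorem~\ref{transport}, Eq.~(\ref{gap}) and union bounds, with probability tending to one
\[
\|X-Y\|^2\lesssim K^{2/5},\qquad \min_ih_i(Y^\sigma)\ge\kappa/2,\qquad \max_{ij\in\cE}|X_{ij}|\le\ln K .
\]
Call node $i$ damaged if $\Delta_i>\kappa/4$. The sum of $\Delta_i^2$ over the neighbors of any node is at most $2\|X-Y\|^2$. Hence \emph{every} node has at most $d\lesssim K^{2/5}$ damaged neighbors, and there are at most $dN/K=o(N)$ damaged nodes.

Minimize the energy for the couplings $X$ over the damaged spins, keeping the others as in $\sigma$, and call the result $\sigma'$. The damaged spins are stable by minimality. For any other spin, Eq.~(\ref{CS}) gives
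\[
h_i(X^{\sigma'})\ge\frac\kappa4-\frac{2d\ln K}{\sqrt K}>0 .
\]
So $\sigma'$ is a local minimum for $X$ within distance $o(N)$ of $\sigma$. Lemma~\ref{fano} gives $\langle\ln N_s\rangle\ge N(f_*-o(1))$, as required. \epf

\section{Lattices and random $K$-regular graphs}

When $N$ is arbitrary we use only Lemma~\ref{global}. Since $P_s$ contracts $W_2$, we can realize $X$ with $\EE|X-Y|^2\lesssim N/K$. Consider the total shortfall of the fields,
\[
V=\sum_i\bigl(\kappa/4-h_i(X^\sigma)\bigr)_+\le\sum_i\bigl(\kappa/2-h_i(Y^\sigma)\bigr)_++\frac1\kappa\sum_i\Delta_i^2 ,
\]
where we used Eq.~(\ref{CS}) and $(\Delta-\kappa/4)_+\le\Delta^2/\kappa$. The fields $h_i(Y^\sigma)$ have bounded second moments, and $\sum\Delta_i^2=2|X-Y|^2$. With Eq.~(\ref{gap}) this gives $\EE V\lesssim N/K$. Thus $V\le NK^{-1/2}$ with probability tending to one.

\medskip
\noindent\emph{Proof of Theorem~\ref{second}.} (a) Take $\kappa=1/\ln K$. On the event just described, $\sigma$ has at most $4V/\kappa\le NK^{-1/3}$ unstable spins for $X$. Lemma~\ref{fano} gives $\langle\ln\tilde N_s\rangle\ge N(f_*-o(1))$. The statement on moments follows from this, Jensen's inequality and Eq.~(\ref{upper}).

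(b) We show that $\sigma$ is surrounded by an energy barrier. For the SK model, barriers around states with a stability margin were used in Ref.~\cite{sellke}. Put $\mu=\max\{\lambda_2,(\ln K)^{-4}\}$, $\kappa=\mu^{1/4}$ and $\ell=\lceil\mu N\rceil\le2\mu N$. A set $\Omega$ of $\ell$ nodes spans at most $\frac12K\ell(\ell/N+\mu)\le\frac32\mu K\ell$ edges. There are at most $(2e/\mu)^\ell$ choices of $\Omega$ and of spins $\tau$ on it. By a union bound, with probability at least $1-e^{-\ell}$ all of them satisfy
\[
K^{-1/2}\sum_{ij\in\cE,\ i,j\in\Omega}X_{ij}\tau_i\tau_j\le\ell\sqrt{3\mu\ln(2e^2/\mu)} .
\]
Flipping any such set $\Omega$ in $\sigma$ then changes $E/\sqrt K$ by
\[
2\sum_{i\in\Omega}h_i(X^\sigma)-\frac4{\sqrt K}\sum_{ij\in\cE,\ i,j\in\Omega}X^\sigma_{ij}
\ge\frac{\kappa\ell}2-2V-4\ell\sqrt{3\mu\ln(2e^2/\mu)}>0 .
\]
The minimum of the energy over the Hamming ball of radius $\ell=o(N)$ about $\sigma$ is therefore attained in the interior, and it is a local minimum. Lemma~\ref{fano} completes the proof. \epf

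Part (a) applies to periodic $d$-dimensional lattices of any side at least three, with $K=2d\to\infty$, and to the periodic version of the ladders of Ref.~\cite{wb}. For a uniformly random $K$-regular graph with $K$ fixed, $\lambda_2\le3/\sqrt K$ with probability tending to one as $N\to\infty$ \cite{friedman}. Part (b) thus gives
\begin{equation}
\lim_{K\to\infty}\limsup_{N\to\infty}\left\langle\left|N^{-1}\ln N_s-f_*\right|\right\rangle=0 ,
\end{equation}
where the average now includes the graph.

\section{Conclusion}

On regular graphs with $K\to\infty$ and $K\ge\exp(20\sqrt{\ln N})$, a typical Gaussian spin glass has $e^{N(f_*+o(1))}$ metastable states. At this order the quenched and annealed counts agree, and neither depends on the geometry. This confirms, for typical samples and large degree, the picture which Waclaw and Burda drew from the mean.

For sparser graphs we obtained the same count under an expansion hypothesis, and in general only after allowing a vanishing fraction of unstable spins. In particular, we have not proved Eq.~(\ref{conv}) for exact minima on nearest-neighbor lattices. Very large lattices contain regions with quite atypical couplings, and one would have to confine the avalanches which start there. The quenched growth rate at fixed $K\ge3$ is not determined here either.

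The gluing argument of Lemma~\ref{local} and Theorem~\ref{transport} use little about spins. They may be useful for other random constraint problems on a fixed graph, where the second moment is known only up to an exponential factor.

\section*{Appendix A}

Here we prove Lemma~\ref{pair}. The use of the logarithmic Sobolev inequality to bound a mean-field error follows Ref.~\cite{lmy}.

Split $M=M^++M^-$ according to the sign of $\tau_i\tau_j$. Then $h(J)=x+y$ and $h(J^\tau)=x-y$, where $x$ and $y$ are independent centered Gaussian vectors with covariances $\mathrm{diag}((1\pm q_i)/2)+M^\pm$. The weight $w$ is the convolution of $w_1(h)=\Phi((h-\kappa)/\sqrt{\eta/2})$ with a Gaussian of variance $\eta/2$. After adding independent noise of variance $\eta/4$ to all $x_i$ and $y_i$, the bracket in the lemma becomes $\EE e^{\Psi(z)}$, where
\[
z=(x,y),\qquad \Psi(z)=\sum_i\bigl[\ln w_1(x_i+y_i)+\ln w_1(x_i-y_i)\bigr].
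\]
The function $\Psi$ is concave, and its gradient is $L$-Lipschitz with $L=4/\eta$. The covariance of $z$ is $\Sigma_1=\Sigma_0+W$. Here $\Sigma_0\ge\eta/4$ is diagonal, $W=M^+\oplus M^-$ has $\tr W^2=N/K$, and $\Sigma_0,\Sigma_1\le3$.

The functions $\varphi_q$ are increasing, and concave by Pr\'ekopa's theorem. Brouwer's theorem in the box $\prod_i[0,\varphi_{q_i}'(0)]$ gives a solution of the saddle-point equations
\[
\lambda_i=\varphi'_{q_i}(v_i),\qquad v=M^+\lambda .
\]
Extend $\lambda$ by zero on the $y$ coordinates. Put $\tilde\Psi(z)=\Psi(z+\Sigma_1\lambda)-\lambda\cdot z$. For $b=0,1$ let $S_b=\Sigma_b^{1/2}$, and let $\pi_b$ be the law with density $e^{\tilde\Psi(S_bg)}/Z_b$ relative to $\gamma(dg)$, where $Z_b$ is the normalization. Shifting the two Gaussian integrals by $\Sigma_1\lambda$ and $\Sigma_0\lambda$, respectively, we obtain
\begin{equation}
\ln\EE e^{\Psi(z)}=\sum_i\varphi_{q_i}(v_i)-\tfrac12\lambda\cdot M^+\lambda+\ln(Z_1/Z_0). \label{saddle}
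\end{equation}

We first bound the last term. Put $R=S_1-S_0$. From $S_1R+RS_0=W$ we get $\tr R^2\le4N/(\eta K)$. The diagonal of the same equation reads $2(S_0)_{aa}R_{aa}=-(R^2)_{aa}$, so $\sum_a|R_{aa}|\le\eta^{-1/2}\tr R^2$. Also, $R$ does not mix $x$ with $y$.

The law $\pi_0$ is a product over nodes. Under it, $U=\nabla\tilde\Psi(S_0g)$ is centered, by the saddle-point equations and the symmetry $y_i\to-y_i$. Integration by parts shows that $g$ is centered too. By log-concavity, the covariance matrices of $g$ and $U$ are at most $1$ and $3L^2$. Using the concavity of $\tilde\Psi$ and Eq.~(\ref{T2}),
\begin{align*}
\ln(Z_1/Z_0)&=\EE_{\pi_0}\bigl[\tilde\Psi(S_1g)-\tilde\Psi(S_0g)\bigr]+D(\pi_0\|\pi_1)\\
&\le\EE_{\pi_0}[U\cdot Rg]+\tfrac12\EE_{\pi_0}\bigl|S_1\bigl(\nabla\tilde\Psi(S_1g)-U\bigr)+RU\bigr|^2\\
&\le\sqrt3\,L\sum_a|R_{aa}|+6L^2\tr R^2\lesssim N/K .
\end{align*}

It remains to bound the first two terms of Eq.~(\ref{saddle}) by $\sum\Gamma(q_i)$. Put $d_i=(1+q_i)/2$, $\lambda_i^*=\varphi_{q_i}'(t)$ and $\delta=\lambda-\lambda^*$. By concavity,
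\[
\Gamma(q_i)=\max_{v'}\bigl[\varphi_{q_i}(v')-\lambda_i^*v'\bigr]+\tfrac12d_i\lambda_i^{*2}.
\]
The function $e^{\varphi_{q_i}}$ is a convolution with a Gaussian of variance $d_i$, so $d_i\varphi_{q_i}''\ge-1$. Choosing $v'=v_i+d_i\delta_i$ gives
\[
\Gamma(q_i)\ge\varphi_{q_i}(v_i)-\lambda_i^*v_i+\tfrac12d_i\delta_i^2+\tfrac12d_i\lambda_i^{*2}.
\]
The $d_i$ are the row sums of $M^+$, so $\mathrm{diag}(d_i)\ge\pm M^+$. Consequently
\[
\sum_i\bigl[\Gamma(q_i)-\varphi_{q_i}(v_i)\bigr]\ge-\lambda^*\cdot M^+\lambda-\tfrac12\delta\cdot M^+\delta+\tfrac12\lambda^*\cdot M^+\lambda^*=-\tfrac12\lambda\cdot M^+\lambda ,
\]
which proves the lemma.

\section*{Appendix B}

Here we prove Lemma~\ref{scalar}. Let $\Phi_2(x;q)$ be the probability that two standard Gaussian variables with correlation $q$ are both below $x$. With $\omega=\sqrt{(1-q)/(1+q)}$,
\begin{equation}
\partial_x\Phi_2=2\phi(x)\Phi(x\omega),\qquad
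\partial_q\Phi_2=\frac{e^{-x^2/(1+q)}}{2\pi\sqrt{1-q^2}} . \label{Phi2}
\end{equation}
We have $\varphi_q(v)=\ln\Phi_2\bigl((v-\kappa)/\sqrt{1+\eta};\,q/(1+\eta)\bigr)$. Hence $\Gamma$ is jointly continuous in $q\in[-1,1]$ and small $\kappa$ and $\eta\ge0$, and smooth for $|q|<1$. So $\Gamma'(0)$ and $[\Gamma(q)-\Gamma(0)-\Gamma'(0)q]/q^2$ are jointly continuous. It suffices to treat $\kappa=\eta=0$, with $0.014$ in place of $0.013$.

In this case put $p=\Phi(t)$, so that $\phi(t)=tp$. Evaluating the increasing function $x\Phi(x)-\phi(x)$ at two points gives
\[
0.506<t<0.5061,\qquad 0.256<t^2<0.2562,\qquad 0.6935<p<0.6937 .
\]
Define $R=\Phi_2(t;q)/p^2$ and $\rho=(1+q)\Phi(t\omega)/(pR)$. For $q>-1$, Eqs.~(\ref{Gamma}) and (\ref{Phi2}) give
\begin{equation}
\Gamma(q)-\Gamma(0)-2t^2q=\bigl(\ln R-t^2q\bigr)-t^2\,\frac{q^2-(\rho-1)^2}{1+q}. \label{id}
\end{equation}
By Mehler's formula, $R=1+t^2q+\frac12t^4q^2+\cdots$ is a power series with nonnegative coefficients. Its values at $q=1$ and $q=-1$ are $1/p$ and $(2p-1)/p^2$. In particular the right side of Eq.~(\ref{id}) is $O(q^2)$, and $\Gamma'(0)=2t^2\in(0.512,0.5124)$.

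Since $\Phi$ is concave on $[0,\infty)$, its tangent at $t$ gives $\Phi(t\omega)\le p(1-t^2+t^2\omega)$. As $(1+q)\omega=\sqrt{1-q^2}\le1$,
\begin{equation}
\rho\le\bigl[1+(1-t^2)q\bigr]/R . \label{rho}
\end{equation}

\emph{The case $0\le q\le1$.} The coefficients of $R$ beyond $q^2$ sum to $1/p-1-t^2-t^4/2<0.154$. On the other hand, multiplying the exponential series gives
\[
e^{t^2q+0.114q^2}-1-t^2q-\tfrac12t^4q^2\ge0.114q^2+0.031q^3+0.010q^4\ge0.155q^3,
\]
where we used $q^2+q^4\ge2q^3$ and $q^2\ge q^3$. Thus $\ln R-t^2q\le0.114q^2$. We claim that
\begin{equation}
0\le\rho-1\le q\sqrt{(1-q)/2}. \label{claim}
\end{equation}
Given this, the right side of Eq.~(\ref{id}) is at most $(0.114-t^2/2)q^2\le-0.014q^2$.

For the lower bound in Eq.~(\ref{claim}), concavity gives $\Phi(t\omega)\ge\frac12+(p-\frac12)\omega$. Hence $(1+q)\Phi(t\omega)\ge p+(1-p)q\ge pR$, where the last step uses the convexity of $R$ on $[0,1]$.

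For the upper bound with $q\le1/2$, Eq.~(\ref{rho}) and $R\ge1+t^2q$ give $\rho-1\le(1-2t^2)q\le q/2$, which suffices. For $q\ge1/2$ we have $\omega\le1/\sqrt3$. Put $k=t\sqrt{2/\pi}<0.404$. Integrating $\partial_q\Phi_2$ from $q$ to $1$ and using $\arccos q\le2\omega$ gives $\Phi_2(t;q)\ge p(1-k\omega)$. Also $\Phi(t\omega)\le(1+k\omega)/2$. Therefore
\[
\rho\le\frac{1+k\omega}{(1-k\omega)(1+\omega^2)},
\]
and it suffices to check that $2k/(1-k\omega)-\omega\le(1-\omega^2)/\sqrt{1+\omega^2}$. The right side is at least $1-\frac32\omega^2$. The convex function $2k/(1-k\omega)-\omega+\frac32\omega^2$ is below $0.81$ at $\omega=0$ and below $0.98$ at $\omega=1/\sqrt3$. This proves Eq.~(\ref{claim}).

\emph{The case $q=-x$ with $0<x<1$.} The nonconstant even coefficients of $R$ sum to $(3p-1)/(2p^2)-1<0.124$. Hence
\[
1-(1/p-1)x\le R\le1-t^2x+0.124x^2\le1-0.132x ,
\]
and $\ln R-t^2q\le0.124x^2$. The lower bound on $R$ and Eq.~(\ref{rho}) give $\rho\le1$. Since $\omega\ge1+x$ and $\Phi(2t)>\Phi(1)>0.841$, concavity gives $\Phi(t\omega)\ge p(1+0.21x)$. Thus
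\[
\rho\ge(1-x)(1+0.21x)(1+0.132x)\ge(1-x)(1+x/3).
\]
It follows that $0\le1-\rho\le x(2+x)/3$, and so $x^2-(1-\rho)^2\ge\frac59x^2(1-x)$. The right side of Eq.~(\ref{id}) is then at most $(0.124-\frac59t^2)x^2\le-0.014x^2$. The point $q=-1$ follows by continuity.

\end{document}
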